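# Gradient Descent with Small Initialization for Matrix Completion: A Proof without Leave-one-out Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the recovery of a rank-$r$ positive semidefinite matrix $X^\star\in\mathbb R^{d\times d}$ from randomly sampled entries, by unregularized gradient descent (GD) on a factor $U\in\mathbb R^{d\times r'}$ with $r'\ge r$. Ma and Fattahi (2024) showed that GD succeeds from a small initial point, using a weakly-coupled leave-one-out analysis and adaptive covering nets. We give a short proof that needs neither. A one-step inequality shows that the squared row norms of the iterates grow at most linearly in time, which provides enough incoherence. A change of variables then reduces the global phase to a perturbed linear recursion for one vector. Probability enters only through Bernstein's inequality, applied to matrices that do not depend on the iterates. The proof also lowers the sample complexity from $\widetilde O(dr^9)$ to $\widetilde O(dr^3)$ and gives a final error quadratic in the initialization scale.

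## 1 Introduction

In symmetric matrix completion, each entry of a rank-$r$ positive semidefinite matrix $X^\star\in\mathbb R^{d\times d}$ is revealed with probability $p$, and the task is to fill in the others. A standard formulation is

$$\min_{U\in\mathbb R^{d\times r'}} f(U)=\frac1{4p}\big\|\mathcal P_\Omega(UU^\top-X^\star)\big\|_F^2,\tag{MC}$$

where $\mathcal P_\Omega$ keeps the entries in the observed set $\Omega$ and zeroes the rest. The problem is *over-parameterized* when the search rank $r'$ exceeds $r$.

The sampled loss resembles the full loss only at *incoherent* matrices $U$, those with no unusually large row. Early analyses enforced incoherence by a penalty or a projection (Chen and Wainwright, 2015; Sun and Luo, 2016; Zheng and Lafferty, 2016). Ma et al. (2018) and Chen et al. (2020) showed that plain GD preserves it near the solution, and Kim and Chung (2023) treated small initialization for $r'=r=1$. These three works compare GD with $d$ leave-one-out trajectories, each independent of one row of the sample.

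Ma and Fattahi (2024) obtained global convergence for all $r'\ge r\ge1$. Their auxiliary trajectories are no longer independent of the omitted row, and they handle the dependence by a union bound over recursively built nets. We know of no other proof of their theorem. This raises a question:

> *Is a decoupling argument needed at all to keep GD with small initialization incoherent?*

### 1.1 Summary of Contributions

We show that it is not.

- **Incoherence from one inequality.** A GD step increases the squared norm of a row by at most $O(\eta\sigma_1^{\star2}\mu r/d)$, however the iterate depends on $\Omega$. This replaces the leave-one-out sequences and the nets.
- **A linear global phase.** We follow the image under $U_t$ of a moving test vector. An invariant cone and an almost conserved quantity then locate the iterate. No moving subspace has to be tracked.
- **A stronger theorem.** We obtain the result of Ma and Fattahi with fewer samples and a smaller error (Table 1). Exact recovery for $r'=r$ takes one more paragraph and uses no outside local convergence theorem.

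| | Sample size $pd^2$ | Final error | Source of incoherence |
|---|---|---|---|
| Ma and Fattahi (2024) | $d\kappa^6\mu^4r^9L^6\log^2d$ | $\sqrt{\sigma_1^\star\kappa^2\mu r^2/p}\;\alpha$ | leave-one-out sequences and nets |
| Theorem 1 | $d\kappa^5\mu^2r^3L^4\log d$ | $\sqrt{d/p}\;\alpha^2\le\sqrt{\sigma_1^\star/p}\;\alpha$ | Cauchy–Schwarz |

*Table 1: Guarantees for $r\le r'\le d$, up to constants. Here $\alpha$ is the initialization scale and $L=\log(\sqrt{\sigma_1^\star}/\alpha)$.*

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{2,\infty}$ for the largest row norm. Rows are treated as column vectors. The entrywise product is $\circ$, and $J$ is the all-ones matrix. We set $\operatorname{dist}(S,Y)=\min_R\|SR-Y\|_F$, with $R$ ranging over orthogonal matrices. Throughout, $d\ge2$.

## 2 Problem Setup and Main Results

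Write $X^\star=V^\star\Sigma^\star V^{\star\top}$, where $V^\star\in\mathbb R^{d\times r}$ has orthonormal columns and $\Sigma^\star$ is diagonal with entries $\sigma_1^\star\ge\dots\ge\sigma_r^\star>0$. Let $v_1,\dots,v_d$ be the rows of $V^\star$, and put $\kappa=\sigma_1^\star/\sigma_r^\star$ and $U^\star=V^\star\Sigma^{\star1/2}$. Define

$$W_{ij}=\frac{\mathbf 1\{(i,j)\in\Omega\}+\mathbf 1\{(j,i)\in\Omega\}}{2p},\qquad \langle M,M'\rangle_W=\sum_{i,j}W_{ij}M_{ij}M'_{ij},$$

and let $\|\cdot\|_W$ be the associated seminorm. Then $f(U)=\frac14\|UU^\top-X^\star\|_W^2$, and GD with step size $\eta$ reads

$$U_{t+1}=U_t+\eta\big(W\circ(X^\star-U_tU_t^\top)\big)U_t,\qquad U_0=\alpha Z.\tag{GD}$$

We use the same three conditions as Ma and Fattahi.

**Condition 1 (Alignment).** $\|Z\|=1$ and $\sigma_r(V^{\star\top}Z)\ge c_0$, for a universal constant $c_0\in(0,1]$.

**Condition 2 (Incoherence).** $\|V^\star\|_{2,\infty}^2\le\mu r/d$, where $\mu\ge1$.

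**Condition 3 (Random sampling).** Each pair $(i,j)$ belongs to $\Omega$ independently with probability $p$.

For $0<\alpha\le\sqrt{\sigma_1^\star/d}$, set

$$L=\log\frac{\sqrt{\sigma_1^\star}}{\alpha}\ge\frac12\log d,\qquad T=\Big\lfloor\frac{100L}{\eta\sigma_r^\star}\Big\rfloor .$$

**Theorem 1 (Over-parameterized case).** *There is a constant $C$, depending only on $c_0$, for which the following holds. Let $r\le r'\le d$ and $0<\alpha\le\sqrt{\sigma_1^\star/d}$. Assume Conditions 2 and 3, and*

$$p\ge C\,\frac{\kappa^5\mu^2r^3L^4\log d}{d},\qquad 0<\eta\le\frac1{C\kappa^{2.5}\mu r^{1.5}L^2\sigma_1^\star}.\tag{1}$$

*Then, with probability at least $1-2/d^3$, simultaneously for all $Z$ satisfying Condition 1,*

$$\|U_TU_T^\top-X^\star\|_F\le96\sqrt{d/p}\;\alpha^2 .$$

**Recovering the theorem of Ma and Fattahi.** Their main theorem assumes $p\gtrsim\kappa^6\mu^4r^9L^6\log^2(d)/d$ and $\eta\asymp\mu r/(\sqrt{pd}\,\sigma_1^\star)$, with the same ranges of $r'$ and $\alpha$. These assumptions give $\eta\sigma_1^\star\lesssim(\kappa^3\mu r^{3.5}L^3\log d)^{-1}$. Hence (1) holds when the constant in their sampling rate is large enough. Since $\sqrt d\,\alpha\le\sqrt{\sigma_1^\star}$, Theorem 1 yields

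$$\|U_TU_T^\top-X^\star\|_F\le96\sqrt{\sigma_1^\star/p}\;\alpha\lesssim\sqrt{\sigma_1^\star\kappa^2\mu r^2/p}\;\alpha$$

after $T\lesssim L/(\eta\sigma_r^\star)$ steps, with probability at least $1-2/d^3$. This is their conclusion.

**The logarithm.** They write $\log(1/\alpha)$ for $L$, suppressing the scale of $X^\star$. We have $L\le\log(1/\alpha)$ if $\sigma_1^\star\le1$, and $L\lesssim\log(1/\alpha)$ whenever $\alpha<1$ and $\sigma_1^\star\le\alpha^{-O(1)}$. Their statement needs some such convention. Indeed, take $p=1$ and scale $X^\star$ up with $\alpha$ fixed. Then $O(\log(1/\alpha)/(\eta\sigma_r^\star))$ steps enlarge $U_0$ only by a bounded factor, leaving an error of order $\sigma_1^\star$ rather than $\sqrt{\sigma_1^\star}$.

When the rank is known, the error tends to zero.

**Theorem 2 (Exactly-parameterized case).** *Suppose in Theorem 1 that $r'=r$. Then, on the same event, for all $t\ge T$,*

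$$\|U_tU_t^\top-X^\star\|_F\le\sigma_r^\star\,e^{-\eta\sigma_r^\star(t-T)/36}.$$

For comparison, take $\sigma_1^\star=1$ and their choice $\alpha\asymp\sigma_r^\star/(\kappa^{1.5}d)$. Then $L\asymp\log d$, since $p\le1$ forces $\kappa\le d$. So $p\gtrsim\kappa^5\mu^2r^3\log^5(d)/d$ suffices for any accuracy $\epsilon\in(0,1)$, reached in $O(\log(d/\epsilon)/(\eta\sigma_r^\star))$ steps. The $\log d$ accounts for the initial phase, which their proof also requires.

## 3 Proof Outline

Section 3.1 proves that the iterates stay incoherent. Section 3.2 brings them near $U^\star$, up to a residual of size $2\alpha$. Section 3.3 gives linear convergence from there. All statements are formal, and the remaining proofs are in the appendix.

Replacing $(X^\star,U_t,\eta)$ by $(X^\star/\sigma_r^\star,\,U_t/\sqrt{\sigma_r^\star},\,\eta\sigma_r^\star)$ preserves (GD) and both theorems. **From now on, $\sigma_r^\star=1$ and $\sigma_1^\star=\kappa$.** Define

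$$\tau=100L,\qquad B=2\kappa^2\mu r\tau,\qquad \delta=4\sqrt{\frac{\log d}{pd}},\qquad \nu=4(\delta+\eta\kappa)B,\qquad \gamma=\frac1{20\sqrt{\kappa r}}.$$

Here $\tau\ge\eta T$ is the time horizon, $B/d$ will bound the squared row norms, and $\nu$ will bound the sampling and discretization errors. For large $C$, assumption (1) gives

$$\nu\tau\le c_0\gamma,\tag{2}$$

and this is our only use of (1). Since $\tau\ge30$, $\delta\ge d^{-1/2}$ and $\alpha\le\sqrt{\kappa/d}$, we also have

$$\max\big\{\alpha,\ B/\sqrt d,\ \delta B,\ \eta\kappa B\big\}\le\frac\nu4,\qquad \nu\le\frac{c_0\gamma}{30}\le\frac{c_0}{600}.\tag{3}$$

We use (3) freely to bound small terms.

**Lemma 3 (Good event).** *With probability at least $1-2/d^3$, for every $i$,*

$$\|W-J\|\le\delta d,\qquad \sum_jW_{ij}\le2d,\qquad \tfrac12I\preceq\sum_jW_{ij}v_jv_j^\top\preceq\tfrac32I.\tag{4}$$

The rest of the argument is deterministic and assumes (4).

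### 3.1 Incoherence without Leave-one-out Analysis

Let $\mathcal K=\{U\in\mathbb R^{d\times r'}:\|U\|_{2,\infty}^2\le B/d\}$.

**Lemma 4 (Incoherence).** *$U_t\in\mathcal K$ for all $t\le T$.*

*Proof.* Suppose $U_t\in\mathcal K$. Let $u_i$ be its rows, and put $X=U_tU_t^\top$ and $\Delta=X^\star-X$. The $i$-th row of $U_{t+1}$ is $u_i^+=u_i+\eta\sum_jW_{ij}\Delta_{ij}u_j$. By Cauchy–Schwarz and (4),

$$\Big\|\sum_jW_{ij}\Delta_{ij}u_j\Big\|^2\le\Big(\sum_jW_{ij}\|u_j\|^2\Big)\sum_jW_{ij}\Delta_{ij}^2\le2B\sum_jW_{ij}\Delta_{ij}^2.$$

Since $2\eta B\le1$ and $\langle u_i,u_j\rangle=X_{ij}$, expanding the square gives

$$\|u_i^+\|^2-\|u_i\|^2\le\eta\sum_jW_{ij}\big(2\Delta_{ij}X_{ij}+\Delta_{ij}^2\big)=\eta\sum_jW_{ij}\big(X_{ij}^{\star2}-X_{ij}^2\big)\le\eta\sum_jW_{ij}X_{ij}^{\star2}.$$

The last sum does not involve the iterate. As $X^\star_{ij}=\langle\Sigma^\star v_i,v_j\rangle$, (4) bounds it by $\frac32\|\Sigma^\star v_i\|^2\le\frac32\kappa^2\mu r/d$. By induction, for all $t\le T$,

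$$\|U_t\|_{2,\infty}^2\le\frac\kappa d+\frac32\,\eta t\,\frac{\kappa^2\mu r}d\le\frac Bd.\qquad\blacksquare$$

This bound exceeds the natural scale $\kappa\mu r/d$ by a factor $O(\kappa L)$, a loss that the sampling rate absorbs.

### 3.2 Signal-residual Decomposition by Linearization

For $s\le T$, Lemma 4 gives $\|U_s\|^2\le\|U_s\|_F^2\le B$, so $I-\eta U_s^\top U_s$ is invertible. Given $z_0\in\mathbb R^{r'}$, define its *test sequence* by

$$z_{s+1}=(I-\eta U_s^\top U_s)^{-1}z_s,\qquad x_s=U_sz_s.$$

Each map $z_0\mapsto z_s$ is a linear bijection. The motion of $z_s$ is chosen to cancel the cubic term of the fully observed gradient.

**Lemma 5 (Linearization).** *For every test sequence and every $s<T$,*

$$x_{s+1}=x_s+\eta(X^\star x_s+\xi_s)\quad\text{with}\quad\|\xi_s\|\le\nu\|x_s\|,\tag{5}$$

$$2\eta\|x_s\|^2\le\|z_{s+1}\|^2-\|z_s\|^2\le2\eta(1+\nu)\|x_s\|^2.\tag{6}$$

Recursion (5) is a perturbed power iteration: it expands $r$ directions and barely changes the others. Together, (5) and (6) make $\|\Sigma^{\star-1/2}V^{\star\top}x_s\|^2-\|z_s\|^2$ almost constant, which determines where the expansion stops. These two facts give the following decomposition.

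**Proposition 6 (Global phase).** *If $6L/\eta\le t\le T$, there is an orthogonal matrix $O$ such that $U_tO=[\,S\ \ E\,]$, where $S$ has $r$ columns and*

$$\|S-U^\star\|_F\le\tfrac1{10},\qquad\|E\|\le2\alpha.$$

### 3.3 Local Convergence

We measure progress by the loss itself, so decompositions at different times never have to be compared. Write $\ell(U)=\|UU^\top-X^\star\|_W=2\sqrt{f(U)}$.

**Lemma 7 (Descent).** *The gradient $\nabla f$ is $8B$-Lipschitz on $\mathcal K$ in the Frobenius norm. If $U_t,U_{t+1}\in\mathcal K$, then $f(U_{t+1})\le f(U_t)-\frac\eta2\|\nabla f(U_t)\|_F^2$.*

**Lemma 8 (Gradient dominance).** *Let $U\in\mathcal K$ and $UO=[\,S\ \ E\,]$, with $O$ orthogonal and $\operatorname{dist}(S,U^\star)\le\frac1{10}$. Put $\ell=\ell(U)$, and let $\zeta\ge\|EE^\top\|_F/\sqrt p$. Then:*

*(a) $\operatorname{dist}(S,U^\star)\le\frac54(\ell+\zeta)$ and $\|UU^\top-X^\star\|_F\le4(\ell+\zeta)$.*

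*(b) If $\ell\ge5\zeta$, then $\|\nabla f(U)\|_F^2\ge f(U)/9$.*

By Proposition 6 we may take $\zeta=4\sqrt{d/p}\,\alpha^2$. The loss therefore contracts by a factor $1-\eta/18$ per step until $\ell\le5\zeta$, and part (a) gives Theorem 1. When $r'=r$, the block $E$ is empty and we may take $\zeta=0$, which leads to Theorem 2.

## 4 Conclusion and Future Directions

Over the time GD needs to converge, its incoherence follows from the form of the squared loss. The guarantee holds for every sampling pattern satisfying (4), and the initial direction may depend on the sample.

We have not optimized the dependence on $r$ and $\kappa$. For $r'>r$, our sampling rate still grows with $\log(1/\alpha)$, as does that of Ma and Fattahi. Removing this dependence seems to require a row bound that does not grow with time.

## Appendix A. Related Work

**Nonconvex matrix completion.** The setting and the theorem reproved here are due to Ma and Fattahi (2024). Later analyses of unregularized GD by Zhang et al. (2025) and Cui and Xu (2026) start near the solution and use leave-one-out sequences. Cai et al. (2026) obtain sample complexity nearly linear in $dr$ for Riemannian methods, with known rank and a multiscale initialization.

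Our Lemma 8 adapts the local analysis on an incoherent set developed by Chen and Wainwright (2015), Sun and Luo (2016), and Zheng and Lafferty (2016), adding the term $EE^\top$. The use of the spectral gap through (7) below follows Bhojanapalli and Jain (2014) and Chen and Li (2019).

**Norm growth under GD.** Each row of $U_t$ takes a gradient step on a least-squares problem whose design changes with time. From this viewpoint, the inequality in Lemma 4 is the classical one-step bound for online least squares (Cesa-Bianchi et al., 1996), with the zero vector as comparator. Related norm identities are standard for homogeneous models (Du et al., 2018). Our observation is that this bound supplies all the incoherence the theorem needs.

**Small initialization.** Splitting the iterate into a growing signal and a small residual goes back to Li et al. (2018). Our split, along the row space of $V^{\star\top}U_t$, is that of Stöger and Soltanolkotabi (2021). Test sequences are a discrete, perturbed form of the classical linearization of the matrix Riccati equation (Reid, 1972). That equation describes the fully observed gradient flow; see Min and Vidal (2025). Invariant cones are a standard tool in hyperbolic dynamics.

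## Appendix B. Preliminaries

Let $M,M'$ be matrices of equal size with rows $m_i,m'_i$ for $1\le i\le d$. The first bound in (4) gives

$$\Big|\sum_{i,j}(W_{ij}-1)\langle m_i,m'_j\rangle\Big|=|\langle M,(W-J)M'\rangle|\le\delta d\,\|M\|_F\|M'\|_F.\tag{7}$$

Take $m_i=m_i'=w_iu_i$, where $w$ is a unit vector and the $u_i$ are the rows of a matrix $U$. This shows that $\|(W-J)\circ(UU^\top)\|\le\delta d\,\|U\|_{2,\infty}^2$. Also, $\|U^\star\|_{2,\infty}^2\le\kappa\mu r/d\le B/d$. Hence every $U\in\mathcal K$ satisfies

$$\big\|(W-J)\circ(X^\star-UU^\top)\big\|\le2\delta B,\qquad\max_{i,j}\big|(X^\star-UU^\top)_{ij}\big|\le\frac{2B}d.\tag{8}$$

## Appendix C. Proofs for the Signal-residual Decomposition

### C.1 Proof of Lemma 5

Let $N_s=(W-J)\circ(X^\star-U_sU_s^\top)$. Lemma 4 and (8) give $\|N_s\|\le2\delta B$, and (GD) becomes

$$U_{s+1}=U_s(I-\eta U_s^\top U_s)+\eta(X^\star+N_s)U_s.$$

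Put $C_s=(I-\eta U_sU_s^\top)^{-1}$. Then $I\preceq C_s\preceq(1+2\eta B)I\preceq2I$ and $U_sz_{s+1}=C_sx_s$. Applying the display to $z_{s+1}$ yields

$$x_{s+1}=x_s+\eta(X^\star+N_s)C_sx_s.$$

This is (5) with $\xi_s=X^\star(C_s-I)x_s+N_sC_sx_s$, whose norm is at most $(2\eta\kappa B+4\delta B)\|x_s\|\le\nu\|x_s\|$.

Next, $z_{s+1}-z_s=\eta U_s^\top C_sx_s$. Taking the inner product with $z_{s+1}+z_s$ gives

$$\|z_{s+1}\|^2-\|z_s\|^2=\eta\,x_s^\top(C_s^2+C_s)x_s.$$

Since $2I\preceq C_s^2+C_s\preceq(2+8\eta B)I\preceq2(1+\nu)I$, (6) follows. $\blacksquare$

### C.2 Proof of Proposition 6

Fix $t$ and consider any test sequence with $\|z_t\|=1$. Every unit vector occurs as such a $z_t$. By (6),

$$\|z_0\|\le1,\qquad\|x_0\|\le\alpha,\qquad\eta\sum_{s<t}\|x_s\|^2\le\tfrac12.\tag{9}$$

Let $P^\perp=I-V^\star V^{\star\top}$, $a_s=\|V^{\star\top}x_s\|$ and $b_s=\|P^\perp x_s\|$. By (5),

$$a_{s+1}\ge(1+\eta)a_s-\eta\nu\|x_s\|,\qquad b_{s+1}\le b_s+\eta\nu\|x_s\|.\tag{10}$$

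Sum the second inequality, and apply Cauchy–Schwarz and (9). For all $s\le t$,

$$b_s\le\alpha+\nu\sqrt{\tau/2}\le\nu\sqrt\tau.\tag{11}$$

In particular, $\|P^\perp U_t\|\le\nu\sqrt\tau\le\gamma$.

**Step 1: an invariant cone.** Suppose $a_s\ge c_0b_s$. Then $\|x_s\|\le2a_s/c_0$. As $\nu\le c_0/4$, (10) gives

$$a_{s+1}\ge(1+\eta/2)a_s\ge(1+2\eta\nu)a_s\ge c_0b_{s+1}.$$

So the condition $a_s\ge c_0b_s$ persists once it holds, and $a_s$ then grows geometrically. We draw two consequences.

*(i) If $V^{\star\top}U_tz_t=0$, then $\|U_tz_t\|\le2\alpha$.*

Here $a_t=0$. If the cone condition holds at some $s\le t$, it holds at $t$, which forces $x_t=0$. Otherwise $\|x_s\|\le2b_s$ for all $s\le t$. Then (10) and (2) give $\|x_t\|=b_t\le e^{2\nu\tau}\alpha\le2\alpha$.

*(ii) If $z_0$ lies in the $r$-dimensional row space of $V^{\star\top}U_0$, then $\|z_0\|\le\gamma$.*

By Condition 1, $a_0\ge c_0\alpha\|z_0\|\ge c_0b_0$, so the cone condition holds from the start. We have $(1+\eta/2)^t\ge e^{\eta t/3}\ge e^{2L}$ and $\alpha e^{2L}=\sqrt\kappa\,e^L\ge\sqrt d$. Therefore

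$$\sqrt B\ge\|U_t\|\ge a_t\ge c_0\sqrt d\,\|z_0\|,$$

and (3) gives $\|z_0\|\le\nu/c_0\le\gamma$.

**Step 2: an almost conserved quantity.** Let $A=\Sigma^{\star-1/2}V^{\star\top}$. Then $\|A\|=1$, $\|AX^\star\|=\sqrt\kappa$ and $A^\top AX^\star=V^\star V^{\star\top}$. By (5),

$$\|Ax_{s+1}\|^2-\|Ax_s\|^2-2\eta a_s^2=2\eta\langle Ax_s,A\xi_s\rangle+\eta^2\|A(X^\star x_s+\xi_s)\|^2.$$

The right side has absolute value at most $(2\eta\nu+4\eta^2\kappa)\|x_s\|^2\le3\eta\nu\|x_s\|^2$. Compare this with (6), using $\|x_s\|^2=a_s^2+b_s^2$. In one step, $\|Ax_s\|^2-\|z_s\|^2$ changes by at most $2\eta b_s^2+5\eta\nu\|x_s\|^2$. Summing over $s<t$ with (9) and (11), we get

$$\Big|\,\|AU_tz_t\|^2-1+\|z_0\|^2\Big|\le\alpha^2+2(\nu\tau)^2+\tfrac52\nu\le3\nu+2\gamma^2\le\frac\gamma2.$$

Thus $\|AU_tz\|^2\le1+\gamma$ for every unit vector $z$. By (ii) and the bijectivity of $z_0\mapsto z_t$, we also have $\|AU_tz\|^2\ge1-\gamma/2-\gamma^2\ge1-\gamma$ for all unit $z$ in an $r$-dimensional subspace. Hence all $r$ singular values of the $r\times r'$ matrix $AU_t$ lie in $[1-\gamma,1+\gamma]$.

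**Step 3: the decomposition.** Write the polar decomposition $AU_t=KQ^\top$, where $Q\in\mathbb R^{r'\times r}$ has orthonormal columns and $\|K-I\|\le\gamma$. Complete $Q$ to an orthogonal matrix $O=[\,Q\ \ Q_\perp]$, and set $S=U_tQ$ and $E=U_tQ_\perp$.

Since $V^{\star\top}E=0$, (i) gives $\|E\|\le2\alpha$. Since $S=U^\star K+P^\perp U_tQ$,

$$\|S-U^\star\|_F\le\sqrt r\,(\sqrt\kappa\,\gamma+\gamma)\le\tfrac1{10}.\qquad\blacksquare$$

## Appendix D. Proofs for Local Convergence

### D.1 Proof of Lemma 7

For $U\in\mathcal K$ and a direction $G$ with rows $g_i$,

$$\nabla^2f(U)[G,G]=\tfrac12\|UG^\top+GU^\top\|_W^2+\langle UU^\top-X^\star,GG^\top\rangle_W.$$

By the row bound on $U$, (8) and the symmetry of $W$, each term has absolute value at most $\frac{2B}d\sum_{i,j}W_{ij}\|g_i\|^2$. By (4), this is at most $4B\|G\|_F^2$. As $\mathcal K$ is convex, $\nabla f$ is $8B$-Lipschitz on it. The descent inequality follows from Taylor's theorem, since $8\eta B\le1$. $\blacksquare$

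### D.2 Proof of Lemma 8

Rotate the first $r$ columns of $O$ so that $H=S-U^\star$ satisfies $\|H\|_F=\operatorname{dist}(S,U^\star)$. Optimality of the rotation makes $U^{\star\top}S$, and hence $U^{\star\top}H$, symmetric. Let $h_i$ and $y_i=\Sigma^{\star1/2}v_i$ be the rows of $H$ and $U^\star$. They satisfy $\|h_i\|^2\le4B/d$ and $\|y_i\|^2\le B/d$. Put $\rho=\|HU^{\star\top}\|_F\ge\|H\|_F$, and write

$$D:=UU^\top-X^\star=\Lambda+HH^\top+EE^\top,\qquad\Lambda=HU^{\star\top}+U^\star H^\top.$$

We estimate the three terms in turn. First,

$$\|\Lambda\|_W^2=2\sum_{i,j}W_{ij}\langle h_i,y_j\rangle^2+2\sum_{i,j}W_{ij}\langle h_i\otimes y_i,\ y_j\otimes h_j\rangle.$$

The first sum is at least $\rho^2/2$ by (4). With $W$ replaced by $J$, the second sum equals $\operatorname{tr}\big((U^{\star\top}H)^2\big)\ge0$. By (7), the replacement changes it by at most $\delta d\sum_i\|h_i\|^2\|y_i\|^2\le\delta B\rho^2$. Thus

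$$\|\Lambda\|_W\ge\sqrt{1-2\delta B}\;\rho\ge0.95\rho.$$

Second, applying (7) to the scalars $\|h_i\|^2$,

$$\|HH^\top\|_W^2\le\sum_{i,j}W_{ij}\|h_i\|^2\|h_j\|^2\le\|H\|_F^4+\delta d\sum_i\|h_i\|^4\le\big(\tfrac1{100}+4\delta B\big)\rho^2\le(0.15\rho)^2.$$

Third, $\|EE^\top\|_W\le\zeta$, because $W_{ij}\le1/p$.

**Part (a).** The triangle inequality gives $\ell=\|D\|_W\ge0.8\rho-\zeta$. Hence $\|H\|_F\le\rho\le\frac54(\ell+\zeta)$, and

$$\|D\|_F\le2\rho+\tfrac1{10}\rho+\zeta\le4(\ell+\zeta).$$

**Part (b).** Suppose $\ell\ge5\zeta$, so that $\rho\le\frac32\ell$. The first $r$ columns of $\nabla f(U)O$ form the matrix $(W\circ D)S$. Also, $SH^\top+HS^\top=D+HH^\top-EE^\top$. Therefore

$$3\ell\,\|\nabla f(U)\|_F\ge2\langle(W\circ D)S,H\rangle=\langle D,\,D+HH^\top-EE^\top\rangle_W\ge\ell(\ell-0.15\rho-\zeta)\ge\frac{\ell^2}2.$$

It follows that $\|\nabla f(U)\|_F^2\ge\ell^2/36=f(U)/9$. $\blacksquare$

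## Appendix E. Proofs for Main Theorems

### E.1 Proof of Theorem 1

Let $\ell_t=\ell(U_t)$ and $T_1=\lceil6L/\eta\rceil$, so that $\eta(T-T_1)\ge90L$. By Lemmas 4 and 7, $\ell_t$ is nonincreasing for $t\le T$. By (8), (4) and (3),

$$\ell_{T_1}^2\le(2B/d)^2\cdot2d^2=8B^2\le d.$$

By Proposition 6, Lemma 8 applies to $U_t$ for $T_1\le t\le T$, with $\zeta=4\sqrt{d/p}\,\alpha^2$.

Suppose that $\ell_T>5\zeta$. Then $\ell_t>5\zeta$ throughout this range, so Lemmas 7 and 8(b) give

$$\ell_T^2\le(1-\eta/18)^{T-T_1}\,d\le d\,e^{-5L}.\tag{12}$$

Since $e^{-L}\le\alpha$, the right side is at most $d\alpha^4\le\zeta^2$, a contradiction. Hence $\ell_T\le5\zeta$, and Lemma 8(a) yields

$$\|U_TU_T^\top-X^\star\|_F\le24\zeta=96\sqrt{d/p}\;\alpha^2.\qquad\blacksquare$$

### E.2 Proof of Theorem 2

Now $E$ is empty and Lemma 8 applies with $\zeta=0$. So (12) holds unconditionally, and $\ell_T^2\le de^{-5L}\le1/d$. We show by induction that, for all $t\ge T$,

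$$U_t\in\mathcal K,\qquad\operatorname{dist}(U_t,U^\star)\le\tfrac1{10},\qquad\ell_t^2\le\frac{(1-\eta/18)^{t-T}}d.$$

This holds at $T$. If it holds at $t$, Lemma 8(a) gives $\operatorname{dist}(U_t,U^\star)\le\frac54d^{-1/2}$. Every rotation of $U^\star$ lies in $\mathcal K$ and has zero gradient, so Lemma 7 gives $\|U_{t+1}-U_t\|_F\le8\eta B\operatorname{dist}(U_t,U^\star)\le\frac54d^{-1/2}$. Consequently,

$$\operatorname{dist}(U_{t+1},U^\star)\le\frac3{\sqrt d}\le\frac1{10},\qquad\|U_{t+1}\|_{2,\infty}\le\frac{\sqrt{\kappa\mu r}+3}{\sqrt d}\le\sqrt{\frac Bd}.$$

Lemmas 7 and 8(b) now give $\ell_{t+1}^2\le(1-\eta/18)\ell_t^2$, which completes the induction. Finally, Lemma 8(a) gives $\|U_tU_t^\top-X^\star\|_F\le4\ell_t\le e^{-\eta(t-T)/36}$. $\blacksquare$

## Appendix F. Concentration Inequalities

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4, applied to both signs). Let $Y_k$ be independent, centered, symmetric $n\times n$ random matrices with $\|Y_k\|\le R$ and $\|\sum_k\mathbb EY_k^2\|\le v$. Then, for all $s>0$,

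$$\mathbb P\Big(\Big\|\sum_kY_k\Big\|\ge s\Big)\le2n\exp\Big(-\frac{s^2/2}{v+Rs/3}\Big).$$

*Proof of Lemma 3.* The variables $W_{ij}-1$ with $i\le j$ are independent and centered. Their absolute values and variances are at most $1/p$. By (3), $\delta\le\delta\mu r\le\delta B\le1/2400$.

1. Write $W-J$ as a sum with one symmetric term for each pair $i\le j$. Then $R=1/p$ and $v=d/p$ are admissible. For $s=\delta d$, the exponent is at least $\frac38\delta^2pd=6\log d$. So the first bound in (4) fails with probability at most $2d^{-5}$.

2. For each $i$, apply the inequality to the scalar sum $\sum_j(W_{ij}-1)$, with the same $R$, $v$ and $s$. The second bound fails for some $i$ with probability at most $2d^{-5}$.

3. For each $i$, apply it to $\sum_j(W_{ij}-1)v_jv_j^\top$. Since $\sum_jv_jv_j^\top=I$, we may take $R=v=\mu r/(pd)$. For $s=\frac12$, the exponent is $\frac{3pd}{28\mu r}=\frac{12\log d}{7\delta^2\mu r}\ge7\log d$. The third bound fails for some $i$ with probability at most $2rd\cdot d^{-7}\le2d^{-5}$.

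The total failure probability is at most $6d^{-5}\le2d^{-3}$. $\blacksquare$
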